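\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\PP}{\mathbb{P}^1}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{Minimum Leader Selection for Self-similar Trees Grown at Pendent Vertices: Closed Formulas with One Motif, Undecidability with Three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}\quad
The number of leaders needed to control a self-similar network has so far been computed one family at a time. We study Laplacian controllability for all trees that grow, as Cayley trees do, by repeatedly replacing marked pendent vertices with fixed motifs. We assume a primitive replacement matrix and exponential growth. For each such rule, the minimum fraction of leaders converges to a computable limit, the leader density, and minimum leader sets can be found in polynomial time once the rule is fixed. With one motif, an algorithm derives a closed formula for the minimum number of leaders, and the density is rational. With three motifs and maximum degree three, the eigenvalue equation can simulate any two-counter machine. Consequently the density can be transcendental, and it is undecidable whether two rules have the same density, whether a density is rational, and whether the leader numbers satisfy a linear recurrence. Conditionally on the dynamical Mordell--Lang conjecture, two motifs always give a linear recurrence.

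\medskip
\noindent\textbf{Keywords}\quad Controllability; minimum leader selection; self-similar network; tree graph; undecidability

\section{Introduction}

Self-similar networks are a standard testing ground for controllability. A finite rule describes all their generations, so one expects a finite formula for the minimum number of leaders, and hence an exact value for the limiting fraction of leaders. This fraction is then used to say which of two architectures is easier to control. The present paper asks when such a formula exists and whether it can be found from the rule.

\subsection{Literature Review}

The Laplacian leader-follower model is due to Tanner \cite{Tanner}. Liu, Slotine and Barab\'asi \cite{Liu} used the fraction of driven vertices as an index of controllability. Yuan et al.\ \cite{Yuan} studied the number of independent inputs, which for an undirected network is the largest eigenvalue multiplicity. This is only a lower bound for the number of leaders. Choosing the fewest leaders is a hitting set problem, and for general symmetric matrices it is NP-hard even to approximate \cite{Olshevsky}. See \cite{Survey} for a recent survey.

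For self-similar networks, the multiplicity index was computed for particular fractals in \cite{Li}, and for deterministic scale-free networks and Cayley trees in \cite{Xu}. Dai \cite{Dai} turned to the leaders themselves. That paper introduced minimal perfect critical sets (MPCS), the minimal supports of Laplacian eigenvectors. It described a class of MPCS of trees with eigenvalue $1$, and used MPCS to count leaders in the same two families. The method was continued for $k$-distant trees in \cite{Dai2}. Our starting point is an observation in \cite{Dai}: the Cayley tree acquires a new kind of MPCS, again with eigenvalue $1$, in its fifth generation. We show that the generations at which such events occur can be set by an arbitrary program.

Three earlier ideas are used. The first is the classical continued fraction recursion for eigenvectors of trees; see \cite{Jacobs}, and \cite{Bahmani} for the structure of their supports. The second is the description of self-similar spectra by an iterated rational map, whose indeterminacy points Sabot \cite{Sabot} related to localized eigenvectors. The third comes from the Atiyah problem. Austin \cite{Austin} found group ring elements with irrational kernel dimension, and Grabowski \cite{Grabowski,Grabowski2} encoded Turing machines in such dimensions and derived undecidability results. Those constructions design both a group and an operator. Here the operator is the ordinary Laplacian, and the graph is a deterministic tree with three motifs.

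Section \ref{sec2} identifies the eigenvalues that decide the controllability of a tree. Section \ref{sec3} contains the main results, for the rules of Definition \ref{defrule}. Theorem \ref{thm1} gives the leader density and a polynomial algorithm for each fixed rule. Theorem \ref{thm2} solves the problem for one motif. Theorem \ref{thm4}, the principal result, shows that no such solution exists for three motifs. Theorem \ref{thm3}, on two motifs, is the only conditional statement. Section \ref{sec4} gives examples, including a correction to the Cayley tree values of \cite{Dai}, and Section \ref{sec5} lists what remains open.

\subsection{Notations and Preliminary Results}

Graphs are finite, simple, undirected and unweighted, and $\mathbf L$ is the Laplacian. For a leader set $Z\subseteq V$ with follower set $F=V\setminus Z$, the dynamics is
\[\dot{\mathbf x}=-\mathbf L_{F\to F}\mathbf x-\mathbf L_{F\to Z}\mathbf u,\]
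where $\mathbf L_{F\to Z}$ is the submatrix with rows in $F$ and columns in $Z$. We say that $Z$ \emph{controls} the graph if this system is controllable.

\begin{proposition}[see {\cite[Proposition 1]{Dai}}]\label{pbh}
A set $Z$ controls a graph if and only if no eigenvector of $\mathbf L$ vanishes on $Z$.
\end{proposition}

The least size of such a set is $n_l(G)$. It is at least the multiplicity of every eigenvalue.

In a rooted tree $T$, a \emph{leaf} is a vertex without children. The \emph{branch} $T_v$ consists of $v$ and its descendants.

\begin{definition}\label{defrule}
(\textbf{rule}) A rule $\cR$ consists of finite rooted trees $M_1,\dots,M_k$, called motifs, in which some non-root leaves carry a mark from $\{1,\dots,k\}$. Let $A_{ij}$ be the number of leaves of $M_i$ marked $j$. We require that $A$ be primitive (some power has only positive entries) and have spectral radius $\beta>1$.

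Let $T_0(i)$ be a single vertex. Obtain $T_{g+1}(i)$ from $M_i$ by identifying every leaf marked $j$ with the root of a new copy of $T_g(j)$.
\end{definition}

Equivalently, each generation arises from the previous one by replacing its marked pendent vertices with motifs. We write
\[n(g)=|T_g(1)|,\qquad n_l(g)=n_l(T_g(1)),\qquad N_1(\cR)=\lim_{g\to\infty}\frac{n_l(g)}{n(g)},\]
and call $N_1$ the \emph{leader density}. Linear recurrences always have constant coefficients.

We calculate in $\R\cup\{\infty\}$ with $1/0=\infty$, $1/\infty=0$, $-\infty=\infty$, and $x+\infty=\infty$ for every $x$, \emph{including} $x=\infty$. Put
\[\varphi(x)=1-\frac1x .\]
The third iterate $\varphi^3$ is the identity, and $\varphi$ maps $0\mapsto\infty\mapsto1\mapsto0$.

\section{Signals and Critical Sets of Trees}\label{sec2}

\subsection{Signals and Collisions}

Let $T$ be a rooted tree and $\lambda\in\R$. Give the root an auxiliary parent outside $T$, so that every vertex $v$ has a parent $\hat v$. A \emph{solution} on $T_v$ is a real vector $\mathbf y$ on $T_v\cup\{\hat v\}$ with
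\begin{equation}\label{eig}
(y_u-y_{\hat u})+\sum_{c\text{ child of }u}(y_u-y_c)=\lambda y_u\qquad(u\in T_v).
\end{equation}
Its \emph{data} are the pair $(y_{\hat v},\,y_{\hat v}-y_v)$. It is \emph{hidden} if its data are $(0,0)$. A hidden solution extends by zeros to a hidden solution on every larger branch. The $\lambda$-eigenvectors of $\mathbf L(T)$ correspond to the nonzero solutions on $T$ whose second datum is $0$. In particular, the support of a nonzero hidden solution is a critical set in the sense of \cite{Dai}.

\begin{definition}
(\textbf{admissible, open}) A vertex set $Z$ is admissible at $v$ for $\lambda$ if no nonzero hidden solution on $T_v$ vanishes on $Z\cap T_v$. It is open at $v$ for $\lambda$ if some solution on $T_v$ with nonzero data vanishes on $Z\cap T_v$, and closed otherwise. When $v$ is not mentioned, it is the root.
\end{definition}

\begin{lemma}\label{signal}
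The data of the solutions on $T_v$ form a line in $\R^2$. Call its slope $s_v=s_v(\lambda)\in\R\cup\{\infty\}$ the signal of $v$, and let $I_v$ be the set of children of $v$ with signal $\infty$. Then
\begin{equation}\label{rec}
s_v=\varphi\Big(1-\lambda+\sum_{c\text{ child of }v}s_c\Big),
\end{equation}
and the hidden solutions on $T_v$ form a space of dimension
\[\kappa(T_v,\lambda)=\sum_{u\in T_v}\max(|I_u|-1,\,0).\]
Moreover, the following holds for every $Z$.
\begin{itemize}
\item[(a)] If $I_v=\emptyset$, then $Z$ is admissible at $v$ exactly when it is admissible at all children. It is open at $v$ exactly when $v\notin Z$ and it is open at all children.
\item[(b)] If $I_v\ne\emptyset$, then $Z$ is admissible at $v$ exactly when it is admissible at all children and open at no more than one member of $I_v$. It is open at $v$ exactly when it is open at some member of $I_v$.
\end{itemize}
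\end{lemma}

\begin{proof}
We use induction from the leaves. A solution on $T_v$ consists of a value $y_v$ and solutions on the child branches with first datum $y_v$. Equation (\ref{eig}) at $v$ then determines $y_{\hat v}$.

Suppose that $I_v=\emptyset$, which includes the case of a leaf. Then $y_v=t$ is arbitrary, the child $c$ has data $(t,s_ct)$, and $y_{\hat v}=(1-\lambda+\sum_cs_c)t$. The data $(y_{\hat v},y_{\hat v}-t)$ fill a line with slope (\ref{rec}). They vanish exactly when $t=0$, and then all child solutions are hidden. If $t\ne0$, all children have nonzero data. Conversely, child solutions with nonzero data can all be scaled to have $t=1$. This gives (a), and the dimensions of the hidden spaces add.

Suppose that $I_v\neq\emptyset$. Then $y_v=0$. The children outside $I_v$ carry hidden solutions, and each $c\in I_v$ has data $(0,-y_c)$ with $y_c$ arbitrary. Thus $y_{\hat v}=-\sum_{c\in I_v}y_c$, and the data $(y_{\hat v},y_{\hat v})$ fill the line of slope $1=\varphi(\infty)$. The solution is hidden exactly when $\sum_{c\in I_v}y_c=0$. This gives (b) and $|I_v|-1$ additional dimensions.
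\end{proof}

We say that $u$ has $\max(|I_u|-1,0)$ \emph{collisions}. A solution with nonzero data has second datum $0$ exactly when the signal is $0$. Lemma \ref{signal} and Proposition \ref{pbh} therefore give the following.

\begin{proposition}\label{crit}
Let $o$ be the root of $T$. The multiplicity of $\lambda$ in $\mathbf L(T)$ is $\kappa(T,\lambda)+1$ if $s_o(\lambda)=0$, and $\kappa(T,\lambda)$ otherwise. A set controls $T$ if and only if it is admissible for every $\lambda$ and closed for every $\lambda$ with $s_o(\lambda)=0$.\qed
\end{proposition}

\subsection{The Eigenvalues That Decide Controllability}

\begin{definition}
(\textbf{free branch}) A branch is free if it has no collision for any $\lambda$. Let $\Lambda(T)$ be the set of $\lambda$ such that $s_v(\lambda)=\infty$ for some free branch $T_v$.
\end{definition}

Branches of a free branch are free. A tree is free exactly when its root alone controls it. If $s_v(\lambda)=\infty$, then $\lambda$ is an eigenvalue of the integer matrix $\mathbf L(T_v)+\mathbf e_v\mathbf e_v^T$. Hence $\Lambda(T)$ is a finite set of algebraic numbers.

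\begin{proposition}\label{finite}
Let $\Lambda\supseteq\Lambda(T)$, and let $Z$ be admissible for every member of $\Lambda$. Then $Z$ is admissible for every $\lambda\notin\Lambda$. If $T$ is not free, $Z$ is also closed for every $\lambda\notin\Lambda$.
\end{proposition}

\begin{proof}
Fix $\lambda\notin\Lambda$. At the root of a free branch, $Z$ is admissible and the signal is finite. We show by induction that $Z$ is admissible and closed at $v$ whenever $T_v$ is not free.

Suppose first that all child branches are free. Then $v$ has a collision at some number, which belongs to $\Lambda(T)$. Admissibility for that number forces $Z$ to meet $T_v$. At $\lambda$, every vertex of $T_v$ falls under Lemma \ref{signal}(a). So $Z$ is admissible at $v$, and it is closed along the whole path from a leader in $T_v$ up to $v$.

Otherwise some child branch is not free, and $Z$ is closed at that child. If $I_v=\emptyset$, apply (a). If $I_v\neq\emptyset$, no member of $I_v$ has a free branch. Then $Z$ is closed at all of them, and (b) applies.
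\end{proof}

\begin{corollary}\label{twin}
If every leaf of $T$ has a sibling that is a leaf, then $n_l(T)$ equals the multiplicity of the eigenvalue $1$, and this is the largest multiplicity of $\mathbf L(T)$.
\end{corollary}

\begin{proof}
A leaf has signal $\infty$ exactly when $\lambda=1$. Every branch with at least two vertices contains two sibling leaves, so it is not free. Hence $\Lambda(T)=\{1\}$. By Propositions \ref{crit} and \ref{finite}, $Z$ controls $T$ exactly when restriction to $Z$ is injective on the $1$-eigenspace. The least number of coordinates with this property is the dimension of that space.
\end{proof}

\section{Minimum Leader Sets of Self-similar Trees}\label{sec3}

\subsection{The Leader Density and an Algorithm for Each Rule}

\begin{theorem}\label{thm1}
(i) The leader density of every rule exists, and it can be computed from the rule to any prescribed precision.

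(ii) For each fixed rule, $n_l(g)$ can be computed with $O(g)$ arithmetic operations and comparisons in a fixed number field, and a minimum leader set can be found in time polynomial in $n(g)$.
\end{theorem}

\begin{proof}
(i) Let $m_g(i)$ be the least size of a subset of $T_g(i)$ that is admissible for all $\lambda$. Adding the root to such a set gives a controlling set, so $m_g(1)\le n_l(g)\le m_g(1)+1$.

An admissible set of $T_{g+1}(i)$ is admissible in each attached copy of a $T_g(j)$. Conversely, take admissible sets in these copies together with all vertices of $M_i$. A solution vanishing on this union is hidden on every copy, so it is zero. Therefore
\begin{equation}\label{mrec}
\mathbf m_{g+1}=A\mathbf m_g+\mathbf d_g,\qquad \mathbf m_0=\mathbf 0,\qquad 0\le d_g(i)\le|M_i|.
\end{equation}
The vertex numbers obey the same recursion, with initial vector $\mathbf 1$ and with $\mathbf d_g$ replaced by the vector $\mathbf a$ counting the unmarked vertices of the motifs. By the Perron--Frobenius theorem, $\beta^{-g}A^g$ tends to a positive matrix of rank one. Let $\boldsymbol\omega$ be a positive left eigenvector of $A$. Dominated convergence gives
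\begin{equation}\label{density}
N_1=\frac{\sum_{g\ge0}\beta^{-g-1}\,\boldsymbol\omega^T\mathbf d_g}{\boldsymbol\omega^T\mathbf 1+\boldsymbol\omega^T\mathbf a/(\beta-1)} .
\end{equation}
Each $\mathbf d_g$ is computable by exhaustive search, and (\ref{mrec}) bounds the tail of the series explicitly.

(ii) If all $T_g(i)$ are free, the root is a minimum leader set. Otherwise primitivity gives an $h$ such that no $T_g(i)$ with $g\ge h$ is free. Every branch that occurs is a branch of a motif, with trees of one generation $g'$ attached at its marked leaves. If it is free, then $g'<h$ or it involves no marked leaf. Hence the union $\Lambda$ of all the sets $\Lambda(T_g(i))$ is finite.

For $O\subseteq\Lambda$, let $f_v(O)$ be the least size of a subset of $T_v$ that is admissible at $v$ for all of $\Lambda$ and closed at $v$ for all of $\Lambda\setminus O$. By Lemma \ref{signal},
\begin{equation}\label{dp}
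f_v(O)=\min\Big(\iota+\sum_cf_c(O_c)\Big).
\end{equation}
Here $\iota\in\{0,1\}$ records whether $v$ is a leader. The minimum is over those $\iota$ and $O_c\subseteq\Lambda$ for which (a) and (b) give the required properties when each child $c$ is taken to be open exactly for $O_c$. This is valid because closing a child cannot destroy either property. The allowed choices depend only on the sets $I_v$ for $\lambda\in\Lambda$.

At the root $o$ of $T_g(i)$, Propositions \ref{crit} and \ref{finite} give $f_o(\Lambda)=m_g(i)$ and, for $g\ge h$,
\[n_l(T_g(i))=f_o\big(\{\lambda\in\Lambda:s_o(\lambda)\neq0\}\big).\]
Adding $o$ and its children closes any set. So the differences $f_o(O)-m_g(i)$ are nonnegative and bounded independently of $g$. Let $\bar f_g$ be the list of these differences for all $i$ and $O$.

Let the \emph{pattern} $P_g$ record, for each $\lambda\in\Lambda$, which vertices of the top motifs of the trees $T_{g+1}(i)$ have signal $\infty$, and whether the root of $T_g(1)$ has signal $0$. By (\ref{dp}),
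\begin{equation}\label{automaton}
\big(\bar f_{g+1},\ \mathbf d_g,\ n_l(g)-m_g(1)\big)=\Phi(\bar f_g,P_g)\qquad(g\ge h),
\end{equation}
where $\Phi$ is a map on a finite set, computable from the rule and $\Lambda$.

By (\ref{rec}), each new pattern costs a bounded number of operations in $\Q(\Lambda)$. This proves the first assertion. Every signal is given by a formula of size $O(n(g))$ over this field, so it has polynomial bit length. Following the minimizers in (\ref{dp}) from the root downwards gives a minimum leader set.
\end{proof}

\subsection{Closed Formulas for One and Two Motifs}

By (\ref{automaton}), eventually periodic patterns lead to a linear recurrence. Fix $\lambda\in\R$. For a vertex $v$ of a motif, let $h_v(\mathbf s)$ be its signal when the leaves marked $j$ are assigned the signal $s_j$. Let $\mathbb H$ be the open upper half-plane.

\begin{lemma}\label{rational}
Let $k\le2$. There is a finite set $E\subset(\R\cup\{\infty\})^k$, empty when $k=1$, outside which every $h_v$ agrees with a rational map $(\PP)^k\to\PP$ that is defined over $\Q(\lambda)$ and regular there. Each of these maps is a constant in $\R\cup\{\infty\}$ or sends $\mathbb H^k$ into $\mathbb H$.
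\end{lemma}

\begin{proof}
The claim holds at the leaves. It is preserved by $x\mapsto\varphi(1-\lambda+x)$, which is an automorphism of $\mathbb H$. It remains to consider the sum of two such maps $u$ and $w$.

If one of them is the constant $\infty$, so is the sum. Otherwise form the rational function $u+w$, which is a real constant or sends $\mathbb H^k$ into $\mathbb H$. Add its real indeterminacy points to $E$. There are finitely many on a surface and none on a curve.

At a remaining point $\mathbf s$, this function agrees with our addition except possibly when $u(\mathbf s)=w(\mathbf s)=\infty$. In that case, move $\mathbf s$ to a finite point by automorphisms of $\mathbb H$, and restrict to the line $\mathbf s+t\mathbf 1$. Both restrictions are real rational functions of $t$ that preserve $\mathbb H$. Their poles at $t=0$ are therefore simple, with negative residues. The poles cannot cancel, so $u+w$ has the value $\infty$, as required.
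\end{proof}

\begin{theorem}\label{thm2}
There is an algorithm that takes a rule with one motif and $b\ge2$ marked leaves, and returns a rational number $\alpha$ and an eventually periodic rational sequence $\pi$ such that
\[n_l(g)=\alpha b^g+\pi(g)\qquad(g\ge0).\]
In particular, the leader density is rational and can be computed exactly.
\end{theorem}

\begin{proof}
Let $s_g(\lambda)$ be the signal of the root of $T_g=T_g(1)$.

\emph{Step 1: one eigenvalue.} Fix a real algebraic $\lambda$. By Lemma \ref{rational}, $s_{g+1}=\psi(s_g)$ for a rational map $\psi$. Each $h_v$ equals $\infty$ either everywhere or at finitely many computable algebraic points. For such a point $\eta$, and for $\eta=0$, the set $\{g:s_g=\eta\}$ is empty, a single number, or an arithmetic progression. To compute it, we need only decide whether the orbit of $s_0$ reaches $\eta$ and whether the orbit of $\psi(\eta)$ does.

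If $\deg\psi\ge2$, the logarithmic Weil height satisfies $\mathrm{ht}(\psi(x))\ge2\,\mathrm{ht}(x)-c$ with a computable $c$. A number field has only finitely many elements of bounded height \cite[Chapter 3]{Silverman}. So an orbit either repeats, or its height passes $\max(c,\mathrm{ht}(\eta))$ and increases from then on. Either event ends the search.

If $\deg\psi=1$, conjugate $\psi$ over the algebraic numbers to $x\mapsto x+1$ or $x\mapsto\zeta x$. The first case is immediate. In the second, $\zeta$ is a root of unity, or else $\mathrm{ht}(\zeta^g)=g\,\mathrm{ht}(\zeta)$ with $\mathrm{ht}(\zeta)>0$, which bounds the search. The case of constant $\psi$ is trivial.

Thus the pattern at $\lambda$ is eventually periodic, with computable period and preperiod.

\emph{Step 2: deciding whether all generations are free.} Let $\Gamma$ be the set of real $\lambda$ for which some input $s\in\R\cup\{\infty\}$ produces a collision in the motif. This semialgebraic set is computable by quantifier elimination \cite{BPR}. If it is finite, apply Step 1 to its elements. We claim that if it is infinite, some generation is not free.

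Extend (\ref{rec}) to complex $s$ and $\lambda$. The pairs $(s,\lambda)$ with a collision form a constructible set, so its projection to $\lambda$ is finite or cofinite. For real $\lambda$ and nonreal $s$, the induction in Lemma \ref{rational} shows that only a constant $h_v$ can equal $\infty$. A collision at such a pair therefore occurs for real $s$ too. Hence $\Gamma$ is the set of real points of the projection, and it is cofinite in $\R$.

Choose semialgebraically an input $\sigma(\lambda)$ that gives a collision. After finitely many points are removed, $\R$ splits into finitely many open intervals, on each of which $\sigma$ is identically $\infty$ or is finite and continuous.

Suppose that $T_g$ is free, with root $o$. No eigenvector of $\mathbf L(T_g)+\mathbf e_o\mathbf e_o^T$ vanishes at $o$, so its $n(g)$ eigenvalues $\theta_j$ are distinct. Solving (\ref{eig}) with $y_{\hat o}=1$ gives
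\[s_g(\lambda)=1-\sum_j\frac{c_j}{\theta_j-\lambda},\qquad c_j>0.\]
Between consecutive poles, this function runs from $+\infty$ to $-\infty$. If $g$ is large, two consecutive poles lie in the same interval. Then $s_g(\lambda)=\sigma(\lambda)$ for some $\lambda$, and $T_{g+1}$ has a collision. This proves the claim.

\emph{Step 3: the formula.} If all generations are free, then $n_l(g)=1$. Otherwise find one that is not, and compute $\Lambda$. By Step 1, $P_g$ is eventually periodic with known period and preperiod. Iterate (\ref{automaton}) beyond the preperiod until $\bar f_g$ repeats at the same place in the period. From then on, $d_g$ and $n_l(g)-m_g$ are periodic. By (\ref{mrec}),
\[m_g=\alpha b^g-\sum_{t\ge0}d_{g+t}b^{-t-1},\qquad\alpha=\sum_{t\ge0}d_tb^{-t-1}\in\Q .\]
This gives the formula, and (\ref{density}) gives the density.
\end{proof}

For two motifs we use as a hypothesis the following case of the dynamical Mordell--Lang conjecture (see \cite{BGT}).

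\begin{quote}
(DML) Let $\Psi$ be a rational self-map of $\PP\times\PP$ over $\mathbb C$, and let the forward orbit of $\xi$ avoid its indeterminacy points. For every Zariski closed set $Y$, the set $\{g:\Psi^g(\xi)\in Y\}$ is the union of a finite set and finitely many arithmetic progressions.
\end{quote}

\begin{theorem}\label{thm3}
Assume \textup{(DML)}. For every rule with two motifs, $n_l(g)$ satisfies a linear recurrence and $N_1\in\Q(\beta)$.
\end{theorem}

\begin{proof}
We may assume that some $T_g(i)$ is not free. Fix $\lambda\in\Lambda$, and consider the pair of root signals in generation $g$. It determines the next pair. If it visits the finite set $E$ infinitely often, it is eventually periodic. Otherwise its tail is the orbit of a rational map, by Lemma \ref{rational}. Apply (DML) to $\{s_1=0\}$ and to the Zariski closures of the sets $\{h_v=\infty\}$. In both cases the pattern at $\lambda$ is eventually periodic.

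By (\ref{automaton}), $\mathbf d_g$ and $n_l(g)-m_g(1)$ are eventually periodic. Now use (\ref{mrec}) and (\ref{density}), with $\boldsymbol\omega$ chosen over $\Q(\beta)$.
\end{proof}

\subsection{Simulation of Counter Machines with Three Motifs}

A \emph{two-counter machine} has states $1,\dots,r$, with $r\ge2$, and nonnegative integer counters $x_1,x_2$. A \emph{case} consists of a state and the information which counters are zero. Each case prescribes the next state and a change of each counter by $-1$, $0$ or $1$. A zero counter is never decreased. At time $1$ the machine is in state $1$ with both counters zero. A halted machine keeps its configuration forever.

We say that the machine \emph{rings} when it is in state $r$. Put $\varepsilon_g=1$ if it rings at time $g$, and $\varepsilon_g=0$ otherwise. By Minsky's theorem \cite[Chapter 14]{Minsky}, every Turing machine can be effectively simulated by a two-counter machine, each simulated step taking at least one step.

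\begin{proposition}\label{sim}
From a two-counter machine one can compute two rules $\cR,\cR'$ with three motifs, positive integers $B,C,b$ with $C<3B$ and $C+3B\le b-2$, and rationals $\nu>0$ and $\rho$, with the following properties.
\begin{itemize}
\item[(i)] The two rules give the same $n(g)$. Their trees have maximum degree at most $3$ and, for $g\ge1$, satisfy the hypothesis of Corollary \ref{twin}.
\item[(ii)] There are integers $0\le e_g\le C$ such that
\[\nu N_1(\cR)=\rho+\sum_{g\ge1}\frac{e_g+3B\varepsilon_g}{b^{g+1}},\qquad
\nu N_1(\cR')=\rho+\sum_{g\ge1}\frac{e_g}{b^{g+1}} .\]
\item[(iii)] If the machine never rings, the two rules give the same $n_l(g)$ for all $g$. If it halts, then $\cR$ has $n_l(g)=\alpha b^g+\alpha'$ for large $g$, with $\alpha,\alpha'\in\Q$.
\item[(iv)] $n(g)/b^g\to\nu/3$.
\end{itemize}
\end{proposition}

\begin{proof}
We work at $\lambda=1$, where (\ref{rec}) reads $s_v=\varphi(\sum_cs_c)$.

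\emph{Step 1: arithmetic by trees.} We represent expressions by rooted trees, the value being the signal of the root. Every occurrence of a subexpression has its own copy.
\begin{itemize}
\item A new root above a tree with value $u$ gives $\varphi(u)$, with no new collision.
\item A new root above two trees with values $u$ and $w$, followed by two further new roots, gives $\varphi^3(u+w)=u+w$. There is one new collision if $u=w=\infty$, and none otherwise. Longer sums are formed from left to right.
\item A root with two unmarked leaves gives the constant $1$.
\item The \emph{atom} $X_j$ is the sum of two leaves marked $j$.
\end{itemize}
All our expressions are built from $1$ and the atoms by $\varphi$ and $+$. So every vertex has at most two children, and the leaves come in sibling pairs that are both unmarked or equally marked.

We obtain the constants $0=\varphi(1)$, $\infty=\varphi(0)$ and $-1=\varphi^2(1+1)$, and the operation
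\[J(u)=\varphi(u)+(-1)=-1/u .\]
Integer translations and $J$ give every rational constant, by the Euclidean algorithm. We also have halving and a gate:
\[H(u)=J\big(J(u)+J(u)\big)=\frac u2,\qquad
\langle u\mid\tau\rangle=J\big(J(u)+\tau\big)=\begin{cases}u,&\tau=0,\\0,&\tau=\infty.\end{cases}\]
These identities hold for every $u$, including $0$ and $\infty$.

\emph{Step 2: one step of the machine.} Encode the configuration with state $p$ and counters $x_1,x_2$ by the atom values
\[(X_1,X_2,X_3)=(x_1,\ x_2,\ p-x_1-x_2).\]
We also need the \emph{initial input} $(\infty,\infty,\infty)$, which the atoms receive from generation $0$. A \emph{flag} for a condition is an expression that, on these inputs, equals $0$ when the condition holds and $\infty$ when it fails.

Let $Q=X_1+X_2+X_3$. Its value is the state, or $\infty$ on the initial input. Then
\[\tau_0=\sum_{p=1}^rJ(Q-p),\qquad \tau_p=Q+\sum_{p'\ne p}J(Q-p')+c_p\quad(1\le p\le r)\]
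are flags for the initial input and for state $p$, where $c_p$ is the rational constant that makes $\tau_p$ vanish at $Q=p$.

In state $p$ we have $X_2+X_3-p=-x_1$. Hence, in that state,
\begin{equation}\label{test}
z_{p,1}=J(X_1)+J(X_2+X_3-p)=\begin{cases}0,&x_1\neq0,\\ \infty,&x_1=0.\end{cases}
\end{equation}
Define $z_{p,2}$ by exchanging the indices $1$ and $2$. For a case $\gamma$ with state $p$, form $\tau_\gamma$ by adding to $\tau_p$, for $j=1,2$, the term $z_{p,j}$ if $\gamma$ requires $x_j\ne0$, and the term $J(z_{p,j})$ otherwise. This is a flag for $\gamma$. In other states, and on the initial input, the summand $\tau_p=\infty$ absorbs the two other terms.

In case $\gamma$, one step of the machine adds a constant integer vector $(a_{\gamma,1},a_{\gamma,2},a_{\gamma,3})$ to the code. Put $(a_{0,1},a_{0,2},a_{0,3})=(0,0,1)$ and
\[F_i=\langle a_{0,i}\mid\tau_0\rangle+\sum_\gamma\langle X_i+a_{\gamma,i}\mid\tau_\gamma\rangle\qquad(i=1,2,3).\]
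On each input, exactly one of these flags is $0$. So $(F_1,F_2,F_3)$ sends the initial input to the code of the starting configuration, and every code to the code of the next configuration.

\emph{Step 3: the motifs.} Let $C$ be the total number of vertices of the three trees $H(F_i)$. Choose a multiple $B$ of $3$ with $3B>C$. Let
\[W=\varphi(\tau_r),\qquad W'=\varphi^2(\tau_r).\]
Then $W=\infty$ exactly in state $r$, whereas $W'$ is always $0$ or $1$. Put
\[S_i=J\big(\infty+\underbrace{W+\dots+W}_{B\text{ times}}+X_{j_1}+\dots+X_{j_t}\big),\]
where the list of padding atoms depends on $i$. Define $S_i'$ in the same way with $W'$. Both have value $0$. The motifs of $\cR$ and $\cR'$ are
\[M_i=H(F_i)+\varphi^B(S_i),\qquad M_i'=H(F_i)+S_i' .\]
Both have value $F_i/2$, because $\varphi^B$ is the identity. They have the same numbers of unmarked vertices and of leaves with each mark.

Choose the padding so that every motif contains exactly $\ell$ atoms $X_j$ for each $j$, where $b=6\ell\ge C+3B+2$. All entries of $A$ then equal $2\ell$, so $\cR$ and $\cR'$ are rules, and (i) holds. An atom doubles the signal of its leaves. By induction, for $g\ge1$ the atoms in the top motif of $T_{g+1}(i)$ encode the configuration at time $g$.

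\emph{Step 4: counting collisions.} Let $D_g$ be the total number of collisions at the unmarked vertices of the top motifs of $T_{g+1}(1),T_{g+1}(2),T_{g+1}(3)$ for $\cR$. Define $D_g'$ likewise for $\cR'$. Let $e_g\le C$ be the contribution of the trees $H(F_i)$, which is the same for both rules.

Let $g\ge1$. All atoms are finite, and at most one summand of $\tau_r$ is infinite. So the only collisions inside $W$ and $W'$ are those in their constants. In $S_i$, the running sum is always $\infty$. Each copy of $W$ therefore adds one collision exactly when the machine rings. The copies of $W'$ in $S'_i$ and the padding atoms add none. The last addition in a motif has second argument $0$, so it adds none either. Thus, for a constant $K$,
\begin{equation}\label{digits}
D_g=K+e_g+3B\varepsilon_g,\qquad D'_g=K+e_g\qquad(g\ge1).
\end{equation}
Also $D_0=D_0'$, since $W=1$ on the initial input.

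Let $\mu_g=\sum_i\kappa(T_g(i),1)$ and $\nu_g=\sum_i|T_g(i)|$, and let $U$ be the total number of unmarked vertices in the three motifs. Then
\[\mu_{g+1}=b\mu_g+D_g,\quad\mu_0=0,\qquad\nu_{g+1}=b\nu_g+U,\quad\nu_0=3.\]
By Corollary \ref{twin} and Proposition \ref{crit}, $n_l(g+1)-2\ell\mu_g$ is bounded, and for $g\ge1$ it depends only on the configuration at time $g$. Also $n(g+1)-2\ell\nu_g$ is constant. With $\nu=3+U/(b-1)$, this gives (iv) and
\[\nu N_1(\cR)=\sum_{g\ge0}D_gb^{-g-1}.\]
The same holds for $\cR'$ with $D'_g$. So (ii) follows from (\ref{digits}), with $\rho=D_0/b+K/(b(b-1))$.

If the machine never rings, corresponding motifs of the two rules always have equal root signals and equal collision counts, so the leader numbers agree. If it halts, then $D_g$ and $n_l(g+1)-2\ell\mu_g$ are eventually constant. This proves (iii).
\end{proof}

\subsection{Undecidability and Transcendence}

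\begin{theorem}\label{thm4}
Consider rules with three motifs whose trees have maximum degree at most $3$.
\begin{itemize}
\item[(a)] It is undecidable whether two given rules have the same leader density, and whether they have the same $n_l(g)$ for all $g$. This holds even when they have the same $n(g)$ for all $g$.
\item[(b)] It is undecidable whether the leader density of a given rule is rational, and whether its sequence $n_l(g)$ satisfies a linear recurrence.
\item[(c)] Some rule has a transcendental leader density.
\end{itemize}
The same statements hold with the largest Laplacian eigenvalue multiplicity in place of $n_l$.
\end{theorem}

\begin{proof}
Proposition \ref{sim}(ii) gives
\begin{equation}\label{diff}
N_1(\cR)-N_1(\cR')=\frac{3B}{b\nu}\sum_{g\ge1}\varepsilon_gb^{-g}.
\end{equation}

(a) Given a Turing machine, take a two-counter machine that simulates it and rings only upon its halting. If the Turing machine does not halt, all leader numbers of $\cR$ and $\cR'$ agree. If it halts, the densities differ by (\ref{diff}), and so do some leader numbers. Either test would therefore solve the halting problem.

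(b) Take instead a machine that works in rounds. In round $j$ it simulates $j$ steps of the Turing machine, and halts if that machine has halted. Otherwise it waits at least $j$ steps and then rings once.

If the Turing machine halts, parts (iii) and (iv) of Proposition \ref{sim} show that $n_l(g)$ satisfies a linear recurrence and that $N_1(\cR)$ is rational.

If it does not halt, $(\varepsilon_g)$ has infinitely many ones and unbounded gaps, so it is not eventually periodic. The integers $e_g+3B\varepsilon_g$ lie in $[0,b-2]$, and they exceed $C$ exactly when $\varepsilon_g=1$. They are thus the digits of a base-$b$ expansion that is not eventually periodic. By (ii), $N_1(\cR)$ is irrational.

In this case $n_l(g)$ satisfies no linear recurrence. Otherwise its generating function would belong to $\Q(z)$, and
\[\lim_{z\uparrow1/b}(1-bz)\sum_gn_l(g)z^g=\lim_{g\to\infty}\frac{n_l(g)}{b^g}=\frac{\nu N_1(\cR)}3\]
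would be rational.

(c) Consider the machine that sets $x_1=1$ and then repeats the following round. It moves $x_1$ into $x_2$ one unit at a time, moves each unit back as three units, and rings once. Round $j$ takes $c\,3^j+O(1)$ steps for some $c>0$, so the ringing times satisfy $g_{j+1}/g_j\to3$.

The number $\theta=\sum_jb^{-g_j}$ is irrational. Its $j$-th partial sum is a fraction $p/q$ with $q=b^{g_j}$, and $|\theta-p/q|<q^{-5/2}$ for large $j$. By Roth's theorem \cite{Roth}, an algebraic irrational has only finitely many such approximations. So $\theta$ is transcendental. By (\ref{diff}), at least one of $N_1(\cR)$ and $N_1(\cR')$ is transcendental.

The last assertion follows from Corollary \ref{twin}.
\end{proof}

\section{Examples and Discussion}\label{sec4}

\subsection{Cayley Trees}

Let $q\ge2$, and let the motif be a root with $q$ marked leaves. The Cayley tree $C_q(g)$ consists of a center joined to the roots of $q+1$ copies of $T_{g-1}$. Corollary \ref{twin} applies. At $\lambda=1$, the root signals of the trees $T_j$ satisfy $s_0=\infty$ and $s_{j+1}=1-1/(qs_j)$.

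For $q=2$ they cycle through $\infty,1,\frac12,0$. For $q=3$ they cycle through $\infty,1,\frac23,\frac12,\frac13,0$. For $q\ge4$ they stay in $[\frac12,1]$ after the first step. The value $1/(q+1)$ never occurs, so the center never has signal $0$. Counting collisions level by level gives
\[n_l(C_q(g))=(q^2-1)\sum_{\substack{0\le j\le g-2\\ s_j=\infty}}q^{g-2-j}+\begin{cases}q,&s_{g-1}=\infty,\\0,&\text{otherwise}.\end{cases}\]
The limiting fraction of leaders is therefore $4/15$ for $q=2$, $81/182$ for $q=3$, and $(1-1/q)^2$ for $q\ge4$.

The tree considered in \cite{Dai} has $q=2$. For it,
\[n_l(C_2(g))=\frac{2^{g+2}+c_g}{5},\qquad c_g=2,\,-1,\,-2,\,-4\quad\text{for }g\equiv1,2,3,0\pmod4 .\]
This agrees with Table 2 of \cite{Dai} for $g\le8$. For $g=9$ and $g=10$ it gives $410$ and $819$, where that table gives $432$ and $816$. The two limiting values $17/64$ and $9/32$ stated there should be replaced by the single limit $4/15$.

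\subsection{A Self-similar Tree with One Leader}

Let the root of the motif have two children: a marked leaf, and an unmarked vertex carrying a marked leaf. Their signals are $s$ and $\varphi(1-\lambda+s)$. If the first is $\infty$, the second is $1$. No collision ever occurs, so the root controls every generation. These trees have $3\cdot2^g-2$ vertices and maximum degree at most $3$, just as $C_2(g)$ does.

\subsection{The Role of the Third Motif}

The simulation rests on the zero test (\ref{test}). The rational function $-1/x-1/x'$ vanishes on the line $x+x'=0$ away from the origin. At the origin, where that function is indeterminate, the tree returns $\infty$. With two motifs there are only finitely many exceptional inputs, by Lemma \ref{rational}, and an orbit that returns to one of them is periodic. With three motifs the exceptional inputs can fill lines. One counter can then be tested while the other keeps an unbounded value.

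Theorem \ref{thm4}(a) also limits extrapolation from computed generations. No computable function of two three-motif rules bounds the first generation at which their leader numbers differ, when they do differ.

\section{Conclusion}\label{sec5}

For primitive, exponentially growing rules, the leader density of a tree grown at its pendent vertices always exists, and each fixed rule admits a polynomial algorithm for minimum leader sets. A formula for all generations is a stronger demand. With one motif it always exists and can be computed. With three motifs, even the existence of a linear recurrence is undecidable, and the density can be transcendental.

Three questions remain open here. The first is whether Theorem \ref{thm3} can be proved without (DML). The second is whether one can decide if the density equals a given rational number, in particular zero; Theorem \ref{thm4} does not settle this. The third is whether Theorem \ref{thm1}(ii) extends to self-similar graphs with cycles.

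\begin{thebibliography}{99}

\bibitem{Tanner} H. G. Tanner, On the controllability of nearest neighbor interconnections, Proc. 43rd IEEE Conference on Decision and Control, 2004.

\bibitem{Liu} Y.-Y. Liu, J.-J. Slotine and A.-L. Barab\'asi, Controllability of complex networks, Nature 473 (2011).

\bibitem{Yuan} Z. Yuan, C. Zhao, Z. Di, W.-X. Wang and Y.-C. Lai, Exact controllability of complex networks, Nature Communications 4 (2013).

\bibitem{Olshevsky} A. Olshevsky, Minimal controllability problems, IEEE Trans. Control of Network Systems 1 (2014); arXiv:1304.3071.

\bibitem{Survey} L. Ballotta et al., Sparsity in control problems: Recent trends and open challenges, arXiv:2610.09787.

\bibitem{Li} J. Li, Z. Yuan, Y. Fan, W.-X. Wang and Z. Di, Controllability of fractal networks: An analytical approach, EPL 105 (2014).

\bibitem{Xu} M. Xu et al., Analytical controllability of deterministic scale-free networks and Cayley trees, Eur. Phys. J. B 88 (2015); arXiv:1411.1175.

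\bibitem{Dai} L. Dai, Minimum leader selection for structural controllability of undirected graphs with leader-follower framework, arXiv:2112.01169.

\bibitem{Dai2} L. Dai, Minimal leader set for controllability of $k$-distant trees, arXiv:2202.02741.

\bibitem{Jacobs} D. P. Jacobs and V. Trevisan, Locating the eigenvalues of trees, Linear Algebra Appl. 434 (2011).

\bibitem{Bahmani} A. Bahmani and D. Kiani, Structure of trees with respect to nodal vertex sets, arXiv:1907.12062.

\bibitem{Sabot} C. Sabot, Spectral properties of self-similar lattices and iteration of rational maps, M\'em. Soc. Math. France 92 (2003).

\bibitem{Austin} T. Austin, Rational group ring elements with kernels having irrational dimension, Proc. London Math. Soc. 107 (2013).

\bibitem{Grabowski} \L. Grabowski, On Turing dynamical systems and the Atiyah problem, Invent. Math. 198 (2014).

\bibitem{Grabowski2} \L. Grabowski, Vanishing of $\ell^2$-cohomology as a computational problem, Bull. London Math. Soc. 47 (2015).

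\bibitem{Silverman} J. H. Silverman, The Arithmetic of Dynamical Systems, Springer, 2007.

\bibitem{BPR} S. Basu, R. Pollack and M.-F. Roy, Algorithms in Real Algebraic Geometry, 2nd ed., Springer, 2006.

\bibitem{BGT} J. P. Bell, D. Ghioca and T. J. Tucker, The Dynamical Mordell--Lang Conjecture, American Mathematical Society, 2016.

\bibitem{Minsky} M. L. Minsky, Computation: Finite and Infinite Machines, Prentice-Hall, 1967.

\bibitem{Roth} K. F. Roth, Rational approximations to algebraic numbers, Mathematika 2 (1955).

\end{thebibliography}

\end{document}
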